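\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\Usep}{U_{\mathrm{sep}}}

\title{Separate Reporting of Weak Grades as a Limit on\\ Population-Level Signaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Immorlica, Ligett and Ziani showed that a school that signals strategically can place twice as many students as an identical school that reveals its grades. We ask how much of this advantage survives if the school's teachers must report separately. Students have binary types, and teachers see conditionally independent binary grades of accuracy $q$, with $q$ bounded away from $1$. The school designs every teacher's signaling scheme, but teachers share neither grades nor randomness. Let $k$ be the net number of good grades needed to overturn the university's prior.

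For large $k$, almost none of the advantage survives. With an unlimited faculty, the factor $2$ becomes $1+(2q-1)\exp(-c(q)k+O(k^{3/4}))$, for an explicit exponent $c(q)$. Over all faculty sizes, the largest gap in admissions, relative to the number of qualified students, has order $1/k+\sqrt{(2q-1)/k}$. With an unlimited faculty, one hidden shared coin per student restores the factor $2$. In the same limit, a public test whose passing score justifies admission increases the inequality unless its error rate is exponentially small in $k$.
\end{abstract}

\section{Introduction}

Decisions about individuals often rest on reports from an institution that wants those decisions to be favorable. Such an institution can help its members without lying, by choosing how informative its reports are. Immorlica, Ligett and Ziani~\cite{ILZ19} identified unequal access to this ability as a source of inequality. In their model, a fraction $p<1/2$ of students are qualified, and a university admits a student if he is at least as likely to be qualified as not. Given accurate grades, a school that reveals them places a fraction $p$ of its students, and a school that signals strategically places $2p$.

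Their analysis also shows that the advantage grows with the accuracy of the school's information. But a school usually obtains accurate information by combining many weak observations, made by different teachers. This suggests a question. \emph{Does the advantage come from being strategic, or from being allowed to combine the observations before signaling?}

We study an intervention that separates the two. The university collects one report from each teacher, and that report may depend only on the teacher's own grade and private randomness. The school remains fully strategic. It may tell some teachers to inflate, others to be harsh, and others to say nothing, and it may use any number of teachers and signals.

We find that these options are worth very little when a single grade is weak compared with the prior. The school can always place slightly more students than it has qualified ones, but the excess is exponentially small, and we determine the exponent. The rate is attained by silencing all but a particular number of teachers and having the rest inflate very slightly.

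We then add a standardized test. It was shown in~\cite{ILZ19} that a noisy test sometimes increases inequality. For a large faculty reporting weak grades separately, this happens for every test they consider, except the nearly perfect ones.

\paragraph{Summary of contributions}
Let $k=\log\frac{1-p}{p}\big/\log\frac{q}{1-q}$. We assume that $k$ is large and $q$ is bounded away from $1$. Our main result, Theorem~\ref{thm:main}, is that with an unlimited faculty reporting separately, the ratio between the utilities of a strategic and a revealing school is
\begin{equation}\label{eq:c}
1+(2q-1)\,e^{-c(q)k+O(k^{3/4})},\qquad c(q)=\frac{D\big(2q(1-q)\,\|\,1-q\big)}{(2q-1)^2},
\end{equation}
where $D$ is binary relative entropy in nats. Section~\ref{sec:scheme} gives a scheme attaining this rate, and Section~\ref{sec:errors} develops the matching upper bound. Section~\ref{sec:consequences} also finds the order of the largest gap over finite faculties, and shows that shared randomness defeats the intervention. Section~\ref{sec:test} locates, within a factor of two, the error rate at which a test turns from helpful to harmful for an unlimited faculty.

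\section{Related work}

We build on the model of~\cite{ILZ19}, which is an instance of Bayesian persuasion~\cite{KG11}. Other effects of testing policy on equity are studied in~\cite{GLM20,KNRV21}.

Signaling by several parties with a common objective has been considered before. Feldman, Tennenholtz and Weinstein~\cite{FTW14} study its complexity in auctions. Boroujeni, Iyer and Cooper~\cite{BIC25} compare centralized and decentralized signaling across locations. Jia, Wang and Xu~\cite{JWX26} do so when the receiver's payoff is a sum of independent coordinates observed by separate sources.

Closest to us is a working paper of Arieli et al.~\cite{A25}, for which we rely on the account in~\cite{BIC25}. Their senders, like our teachers, share a utility function and see conditionally independent signals. They show that, outside special cases, decentralized senders cannot attain the centralized value, and they give constant-factor guarantees for binary states and many senders. For the admissions problem, we identify the decentralized value up to an exponentially small term and find that term's exponent. In particular, the fraction $1/2$ of the centralized value that a large faculty gets by simply revealing is asymptotically all that it can get.

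Our teachers act simultaneously. A sender who samples sequentially can persuade by choosing when to stop~\cite{BC07}. Decentralized detection~\cite{T88} has our information structure, but its designer wants to minimize errors.

Our tools are classical. Exponential tilting with a normal approximation, and the special role of lattice distributions, come from work such as that of Esseen~\cite{E45} and Bahadur and Ranga Rao~\cite{BR60}. The signed root in Appendix~\ref{app:finite} is borrowed from saddlepoint approximation~\cite{LR80}. To handle arbitrary unequal schemes we use the extremal functions of Graham and Vaaler~\cite{GV81}, in the way they are used in sharp Tauberian theorems (see~\cite{CH25}).

\section{Model}\label{sec:model}

A student has high type with probability $p<1/2$ and low type otherwise. A school has $n$ teachers. Each observes a binary grade that matches the type with probability $q>1/2$, independently given the type. The university knows $p$, $q$ and the school's signaling scheme. It accepts a student when the posterior probability of the high type is at least $1/2$. The school's utility $U$ is the probability of acceptance.

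We compare three schools.
\begin{itemize}
\item A \emph{revealing} school transmits all $n$ grades. Its utility is $U_r(n)$.
\item A \emph{centralized} strategic school commits to a randomized map from the vector of grades to a signal. Its optimal utility is $U_s(n)$.
\item A \emph{separate} strategic school commits, for each teacher, to a randomized map from her grade to a report in an arbitrary signal space. Teachers randomize independently, and the university sees all reports. The supremum of its utility is $\Usep(n)$.
\end{itemize}
For $n=1$ this is the model of~\cite{ILZ19}. We write $n=\infty$ for limits as $n\to\infty$. A teacher can be \emph{silent}, that is, send a constant report, so $\Usep$ and $U_s$ are nondecreasing in $n$. The law of large numbers gives $U_r(\infty)=p$. Define
\[
\gamma=2q-1,\qquad \eps=\log\frac{q}{1-q},\qquad a=\log\frac{1-p}{p},\qquad k=\frac a\eps .
\]
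The regime of~\cite{ILZ19} is $k\le1$, where one good grade suffices for admission. We study the opposite regime.

\begin{assumption}\label{as:weak}
We have $q\le q_0$ for an arbitrary fixed $q_0<1$, and $k\ge k_0$, where $k_0$ is a sufficiently large constant depending only on $q_0$.
\end{assumption}

The assumption is in force throughout. It covers both $q\to1/2$ with $p$ fixed and $p\to0$ with $q$ fixed. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $q_0$. Thus $\gamma\asymp\eps\lesssim1$. Also $c(q)\asymp1$, since $c$ is continuous, positive, and tends to $1/2$ as $q\to1/2$.

Let $P_\hi$ and $P_\lo$ be the laws of the reports for the two types, and let $Z=\log(dP_\hi/dP_\lo)$. The university accepts exactly when $Z\ge a$, so
\begin{equation}\label{eq:U}
U/p=P_\hi[Z\ge a]+e^aP_\lo[Z\ge a]=\E_\hi\big[(1+e^{a-Z})\mathbf 1\{Z\ge a\}\big]\le 2P_\hi[Z\ge a].
\end{equation}
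We call $\phi=U/p-1$ the \emph{excess} of the scheme. In terms of false positive and false negative rates, $p\phi=(1-p)\,FPR-p\,FNR$.

In a separate scheme, $Z=\sum_jX_j$, where the teachers' log-likelihood ratios $X_j\in[-\eps,\eps]$ are independent given the type. A standard extreme-point argument reduces each teacher to two reports.

\begin{lemma}\label{lem:two}
For every separate scheme there is one with at least the same utility in which each teacher is either silent or has $X_j\in\{u_j,-v_j\}$, for some $u_j,v_j\in(0,\eps]$.
\end{lemma}

\begin{proof}
Under $P_\hi$, the variable $e^{-X_j}\in[e^{-\eps},e^\eps]$ has mean one. Its law is therefore a mixture of mean-one laws on at most two points of that interval. By~\eqref{eq:U}, $U$ is linear in this law, so some component does at least as well.

Every component can be implemented. Indeed, the achievable pairs of probabilities of a report under the two types form the parallelogram with vertices $(0,0)$, $(1-q,q)$, $(1,1)$, $(q,1-q)$. These are exactly the pairs for which the report and its complement have likelihood ratios in $[e^{-\eps},e^\eps]$. Apply this to each teacher in turn.
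\end{proof}

From now on, separate schemes have this form. We omit silent teachers and ignore the all-silent scheme, whose utility is zero. We call teacher $j$'s two reports \emph{positive} and \emph{negative}, and call $h_j=u_j+v_j\le2\eps$ her \emph{span}.

\section{The impact of separate reporting}

\subsection{A signaling scheme with the optimal exponent}\label{sec:scheme}

A teacher \emph{inflates with parameter} $\theta\in(0,1]$ if she reports a low grade as negative with probability $\theta$, and reports positive in all other cases. This is the form of the optimal scheme in~\cite{ILZ19}. It has $v=\eps$ and
\[
u(\theta)=\log\frac{1-\theta(1-q)}{1-\theta q},\qquad u'(\theta)=\frac{\gamma}{(1-\theta(1-q))(1-\theta q)}\asymp\eps .
\]
Every $u\in(0,\eps]$ is thus achievable, and
\begin{equation}\label{eq:theta}
1-\theta\asymp(\eps-u)/\eps .
\end{equation}

\begin{theorem}\label{thm:scheme}
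Let $n$ be the least integer that is at least $(k+k^{3/4})/\gamma^2$ and has the parity of $\lceil k\rceil$. Let $d=(n-\lceil k\rceil)/2$. Suppose that $n$ teachers inflate with $u=\eps(k+d)/(n-d)$ and all others are silent. Under Assumption~\ref{as:weak},
\[
\phi\ge\gamma\exp\big(-c(q)k-O(k^{3/4})\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:fourier}. The choice of $u$ makes the university exactly indifferent about a student with $d$ negative reports. These marginal students are all admitted, which tips the balance of errors towards false positives. Silencing the remaining teachers keeps errors from becoming rarer than necessary.

\subsection{The balance of false positives and false negatives}\label{sec:errors}

To analyze an arbitrary scheme, we interpolate between the two types. For $\nu\in\mathbb R$, let $Q_\nu$ be the product law with $dQ_\nu\propto e^{-\nu Z}dP_\hi$, so that $Q_0=P_\hi$ and $Q_1=P_\lo$. Let $m(\nu)$ and $\sigma^2(\nu)$ be the mean and variance of $Z$ under $Q_\nu$. Let $I(\nu)$ and $J(\nu)$ be the relative entropies of $Q_\nu$ with respect to $P_\hi$ and $P_\lo$. Differentiating the cumulant generating function gives
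\begin{equation}\label{eq:tilt}
m'=-\sigma^2,\qquad I(\lambda)=\int_0^\lambda\nu\sigma^2(\nu)\,d\nu,\qquad J(\lambda)=\int_\lambda^1(1-\nu)\sigma^2(\nu)\,d\nu,\qquad m=J-I .
\end{equation}
The third absolute central moment of $X_j$ is at most $2\eps$ times its variance. Hence $|(\log\sigma^2)'|\le2\eps$, and
\begin{equation}\label{eq:var}
\sigma^2(\nu)\le e^{2\eps|\nu-\lambda|}\sigma^2(\lambda)\qquad\text{for all }\nu,\lambda .
\end{equation}
The four quantities are sums of per-teacher quantities $m_j,\sigma_j^2,I_j,J_j$, which satisfy the same relations.

The \emph{centering tilt} is the solution $\lambda$ of $m(\lambda)=a$, if there is one. It is unique, and $\lambda<1$ because $m(1)<0$. Quantities written without an argument, and expectations without a subscript, are taken at this tilt. With $W=Z-a$,
\begin{equation}\label{eq:change}
dP_\hi=e^{-I+\lambda W}dQ_\lambda,\qquad e^a\,dP_\lo=e^{-I-(1-\lambda)W}dQ_\lambda .
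\end{equation}
Therefore
\begin{equation}\label{eq:F}
\phi=e^{-I}\,\E F_\lambda(W),\qquad
F_\lambda(w)=\begin{cases}e^{-(1-\lambda)w},&w\ge0,\\-e^{\lambda w},&w<0.\end{cases}
\end{equation}
The factor $e^{-I}$ measures how rare errors are, and $\E F_\lambda(W)$ measures their balance.

\begin{lemma}[Schemes with positive excess]\label{lem:center}
If $\phi>0$, then the centering tilt exists and satisfies $\lambda\gtrsim1$ and $|\lambda-\frac12|\lesssim\eps$. Moreover, $I\asymp\sigma^2\gtrsim k$ and $\phi\lesssim\eps\sqrt I\,e^{-I}$.
\end{lemma}

We prove this in Appendix~\ref{app:normal}. To find the exponent, we need $\lambda$ to within $o(\eps)$. If $W$ were spread evenly over the lattice $h\mathbb Z$, the balance would be proportional to
\[
S(\lambda,h)=h\sum_{w\in h\mathbb Z}F_\lambda(w)=\frac{h}{1-e^{-(1-\lambda)h}}-\frac{h}{e^{\lambda h}-1}.
\]
For $0<\lambda<1$ and $0<h\le3\eps$, differentiation gives
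\begin{equation}\label{eq:dS}
\partial_\lambda S(\lambda,h)\ge\Big(\frac{h}{2\sinh(h/2)}\Big)^2\gtrsim1 .
\end{equation}
The unique zero of $S(\cdot,h)$ in $(0,1)$ is
\begin{equation}\label{eq:lstar}
\lambda^*(h)=\frac1h\log\frac{2}{1+e^{-h}}=\frac12-\frac12\int_0^1\tanh(\tau h/2)\,d\tau .
\end{equation}
The second expression shows that $\lambda^*$ is decreasing, Lipschitz, and less than $1/2$.

In general $W$ lies on no lattice. The next lemma shows that a small share of the faculty with spans at most $h$ enforces the lattice threshold anyway, whatever the other teachers do. Its proof is in Appendix~\ref{app:fourier}.

\begin{lemma}[Small spans force a large tilt]\label{lem:span}
Suppose that $\phi>0$, $\lambda\le1/2$ and $I\le c(q)k$. Let $0<h\le2\eps$ satisfy $\sum_{j:\,h_j\le h}\sigma_j^2\ge k^{3/4}$. Then $\lambda\ge\lambda^*(h)-O(\eps k^{-1/4})$.
\end{lemma}

The school needs total mean $a$ and wants small total entropy $I$. When each teacher is evaluated at her own threshold tilt, a revealing teacher offers the best exchange rate between the two.

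\begin{lemma}[One teacher]\label{lem:one}
Every teacher satisfies
\[
I_j(\lambda^*(h_j))\ge\frac{c(q)}{\eps}\,m_j(\lambda^*(h_j)),
\]
with equality if she reveals her grade.
\end{lemma}

\begin{proof}
Drop the index $j$, and evaluate $I,J,m$ at $\lambda^*(h)$. Let $x_\hi,x_\lo,x$ be the probabilities of a negative report under $P_\hi,P_\lo,Q_{\lambda^*(h)}$. The odds of a positive report under $Q_\nu$ are proportional to $e^{-\nu h}$, and $e^{-\lambda^*(h)h}=(1+e^{-h})/2$. So these odds at $\lambda^*(h)$ are the average of the odds under the two types. Equivalently,
\begin{equation}\label{eq:harm}
\frac1x=\frac12\Big(\frac1{x_\hi}+\frac1{x_\lo}\Big).
\end{equation}

Put $\alpha=\tanh(v/2)$ and $\beta=\tanh(h/2)$. Since $x_\lo=e^vx_\hi$, we have $x_\hi=x/(1+\alpha)$ and $x_\lo=x/(1-\alpha)$. The ratio of the two odds is $e^h=(1-x+\alpha)/(1-x-\alpha)$, so $\beta=\alpha/(1-x)$.

Now integrate $\partial_zD(x\|z)=(z-x)/(z(1-z))$ along $z=x/(1\pm\alpha\tau)$, for $0\le\tau\le1$. This gives
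\[
I=x\alpha\beta\int_0^1\frac{\tau\,d\tau}{(1+\alpha\tau)(1+\beta\tau)},\qquad
J=x\alpha\beta\int_0^1\frac{\tau\,d\tau}{(1-\alpha\tau)(1-\beta\tau)} .
\]
Thus $m/I=J/I-1$ is increasing in both $\alpha$ and $\beta$. Both are maximized by a revealing teacher, who has $v=\eps$ and $h=2\eps$. For her, $x=2q(1-q)$, so $m=\eps(1-2x)=\eps\gamma^2$ and $I=c(q)\gamma^2$.
\end{proof}

\subsection{Consequences for access to opportunity}\label{sec:consequences}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:weak}, with $c(q)$ as in~\eqref{eq:c},
\[
\frac{\Usep(\infty)}{U_r(\infty)}=\sup_n\frac{\Usep(n)}{p}=1+\gamma\exp\big(-c(q)k+O(k^{3/4})\big).
\]
\end{theorem}

\begin{proof}
Theorem~\ref{thm:scheme} gives the lower bound. For the upper bound, take a scheme with $\phi>0$. The function $\sqrt I e^{-I}$ decreases for $I\ge1/2$, so by Lemma~\ref{lem:center} it suffices to show that $I\ge c(q)k-O(k^{3/4})$. We may assume $I\le c(q)k$, and hence $\sigma^2\asymp k$.

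Let $\Psi_j(\nu)=I_j(\nu)-c(q)m_j(\nu)/\eps$. By~\eqref{eq:tilt} and~\eqref{eq:var}, its derivative $(\nu+c(q)/\eps)\sigma_j^2(\nu)$ is nonnegative and $O(\sigma_j^2/\eps)$ on $[0,1]$. Lemma~\ref{lem:one} says that $\Psi_j(\lambda^*(h_j))\ge0$. Since $m=k\eps$,
\[
I-c(q)k=\sum_j\Psi_j(\lambda)\ge-O(1/\eps)\sum_j\sigma_j^2\,\big(\lambda^*(h_j)-\lambda\big)_+ .
\]

If $\lambda>1/2$, the last sum is zero. Otherwise, let $h$ be the least span for which $\sum_{h_j\le h}\sigma_j^2\ge k^{3/4}$. Teachers with $h_j<h$ have total variance below $k^{3/4}$, and each has $\lambda^*(h_j)-\lambda\le\frac12-\lambda\lesssim\eps$. Teachers with $h_j\ge h$ have total variance $O(k)$, and by Lemma~\ref{lem:span} each has
\[
\lambda^*(h_j)-\lambda\le\lambda^*(h)-\lambda\le O(\eps k^{-1/4}).
\]
Both groups contribute $O(\eps k^{3/4})$ to the sum.
\end{proof}

For fixed $p$ and $q\to1/2$, the optimal excess is $\big(p/(1-p)\big)^{(1+o(1))/(4\gamma)}$. Note also that the upper bound used only conditional independence and $|X_j|\le\eps$. It therefore holds for unequal teachers and non-binary grades, provided that every grade has likelihood ratio in $[e^{-\eps},e^\eps]$.

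With a finite faculty, a revealing school may place fewer than $p$ of its students, and the gap can be larger. It still vanishes as $k$ grows, uniformly in $n$.

\begin{theorem}\label{thm:finite}
Under Assumption~\ref{as:weak},
\[
\sup_n\frac{\Usep(n)-U_r(n)}{p}\asymp\frac1k+\sqrt{\frac\gamma k}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:finite}. The gap is measured relative to $p$, so the theorem does not bound the ratio of utilities for small faculties that place almost nobody.

Both theorems depend on the teachers randomizing independently.

\begin{observation}\label{obs:coin}
Suppose that the teachers share one biased coin per student, hidden from the university, but still cannot see each other's grades. Then the optimal utility tends to $2p$ as $n\to\infty$. In particular, $U_s(\infty)=2p$.
\end{observation}

\begin{proof}
Fix $r<e^{-a}$. With probability $r$, all teachers discard their grades and report fresh independent grades drawn as for a high type. Otherwise, they all reveal. Let $Y$ be $\eps$ times the number of high grades reported minus the number of low grades reported. Then $e^{-Z}=r+(1-r)e^{-Y}$, so the university accepts when $Y$ is at least a constant independent of $n$. The utility tends to $p+(1-p)r$. Now let $r\uparrow e^{-a}$. The matching upper bound is~\eqref{eq:U}.
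\end{proof}

This is the pooling scheme of~\cite{KG11}, carried out without communication. It answers our opening question. A large faculty with weak grades does not need to combine its observations to gain the full advantage, but it does need to coordinate its noise.

\section{Intervention: Adding a standardized test}\label{sec:test}

\subsection{Augmented model}

As in~\cite{ILZ19}, each student now also has a public binary score. It matches his type with probability $\delta<1$, independently of the grades given the type. Teachers may condition their schemes on the score. We write $\Usep^\delta$ and $U_r^\delta$ for the resulting utilities, and keep the restriction on tests made in~\cite{ILZ19}.

\begin{assumption}\label{as:test}
A passing score alone justifies admission; that is, $\delta\ge1-p$.
\end{assumption}

\subsection{Impact of the test}

For fixed $q$, write $\Delta(k)=\Usep(\infty)/p-1\in[0,1]$ for the optimal excess without a test.

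\begin{theorem}\label{thm:test}
Under Assumption~\ref{as:test}, with $k'=k+\eps^{-1}\log\frac{\delta}{1-\delta}$,
\[
\frac{\Usep^\delta(\infty)}{U_r^\delta(\infty)}=1+(1-\delta)\Big(\frac{1-p}{p}+\Delta(k')\Big).
\]
The test increases this ratio if $1-\delta>p\Delta(k)/(1-p)$, and decreases it if $1-\delta<p\Delta(k)$. Under Assumption~\ref{as:weak}, both cutoffs are $p\gamma\exp(-c(q)k+O(k^{3/4}))$.
\end{theorem}

\begin{proof}
The law of large numbers gives $U_r^\delta(\infty)=p$. The strategic school solves one problem for each score.

After a pass, it silences every teacher and the student is accepted. This contributes $p\delta+(1-p)(1-\delta)$. After a fail, it faces the model of Section~\ref{sec:model} with $k'$ in place of $k$. High types who fail have mass $p(1-\delta)$, so this case contributes $p(1-\delta)(1+\Delta(k'))$. Adding the two gives the formula.

The comparisons with $1+\Delta(k)$ follow from $0\le\Delta(k')\le1$. The last claim follows from Theorem~\ref{thm:main}.
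\end{proof}

The score gives teachers a common event on which to coordinate. For the noisiest permitted test, $\delta=1-p$, the ratio rises from nearly $1$ to at least $2-p$.

\section{Further discussion and future directions}

We have determined the exponent, but not the exactly optimal scheme, and we have not made $k_0$ explicit. It would be useful to know whether $\phi\le e^{-c(q)k}$ holds for all parameters, with no error term.

Observation~\ref{obs:coin} shows that the intervention requires independence to be enforceable. The shared coin makes reports correlated given the type, which a university that later learns its students' types might detect. One could ask how much advantage is compatible with passing such an audit.

Finally, teachers might share grades and coins within small departments. Treating each department as one teacher bounds the excess, but need not give the right exponent, because a department's most extreme evidence is rare.

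\begin{thebibliography}{99}
\bibitem{A25} I.~Arieli et al. Working paper on decentralized persuasion, 2025. Cited as described in~\cite{BIC25}.
\bibitem{BR60} R.~R. Bahadur and R.~Ranga Rao. On deviations of the sample mean. \emph{Ann. Math. Statist.}, 31, 1960.
\bibitem{BIC25} N.~Mirzavand Boroujeni, K.~Iyer, and W.~L. Cooper. Decentralized signaling mechanisms. arXiv:2504.14163.
\bibitem{BC07} I.~Brocas and J.~D. Carrillo. Influence through ignorance. \emph{RAND J. Econ.}, 38, 2007.
\bibitem{CH25} A.~Chirre and H.~A. Helfgott. Optimal bounds for sums of non-negative arithmetic functions. arXiv:2512.15709.
\bibitem{E45} C.-G. Esseen. Fourier analysis of distribution functions. \emph{Acta Math.}, 77, 1945.
\bibitem{FTW14} M.~Feldman, M.~Tennenholtz, and O.~Weinstein. Distributed signaling games. arXiv:1404.2861.
\bibitem{GLM20} N.~Garg, H.~Li, and F.~Monachou. Dropping standardized testing for admissions trades off information and access. arXiv:2010.04396.
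\bibitem{GV81} S.~W. Graham and J.~D. Vaaler. A class of extremal functions for the Fourier transform. \emph{Trans. Amer. Math. Soc.}, 265, 1981.
\bibitem{ILZ19} N.~Immorlica, K.~Ligett, and J.~Ziani. Access to population-level signaling as a source of inequality. In \emph{FAT*}, 2019. arXiv:1809.04224.
\bibitem{JWX26} S.~Jia, K.~Wang, and R.~Xu. Persuasion by parts. arXiv:2611.02845.
\bibitem{KG11} E.~Kamenica and M.~Gentzkow. Bayesian persuasion. \emph{Amer. Econ. Rev.}, 101, 2011.
\bibitem{KNRV21} S.~Kannan, M.~Niu, A.~Roth, and R.~Vohra. Best vs.\ all: Equity and accuracy of standardized test score reporting. arXiv:2102.07809.
\bibitem{LR80} R.~Lugannani and S.~Rice. Saddle point approximation for the distribution of the sum of independent random variables. \emph{Adv. Appl. Probab.}, 12, 1980.
\bibitem{T88} J.~N. Tsitsiklis. Decentralized detection by a large number of sensors. \emph{Math. Control Signals Systems}, 1, 1988.
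\end{thebibliography}

\appendix

\section{Missing lemmas and proofs -- Normal approximation}\label{app:normal}

Let $N$ be standard normal, let $\bar\Phi(x)=\Pr[N\ge x]$, and for $x\ge0$ put
\[
R(x)=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-xy-y^2/2}\,dy=e^{x^2/2}\bar\Phi(x).
\]
The integral shows that $R(0)=1/2$, $R(x)\asymp(1+x)^{-1}$ and $-R'(x)\asymp(1+x)^{-2}$. Define
\[
\psi(\nu)=\log\E_\hi e^{\nu(a-Z)}=\nu\big(a-m(\nu)\big)-I(\nu).
\]
This function is convex, and it attains its minimum $-I$ at the centering tilt when that exists. By~\eqref{eq:U} and Markov's inequality,
\begin{equation}\label{eq:chernoff}
U\le2p\,e^{\psi(\nu)}\qquad\text{for all }\nu\le0 .
\end{equation}
Call a scheme \emph{regular} if $m(-1/\eps)\ge a$. A regular scheme has a centering tilt $\lambda\in[-1/\eps,1)$. By~\eqref{eq:var}, $\sigma^2(\nu)$ varies by at most a constant factor on $[-1/\eps,1]$.

\begin{lemma}\label{lem:normal}
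If a scheme is not regular, then $-\psi(-1/\eps)\gtrsim k$. If it is regular, then $I\asymp\lambda^2\sigma^2$, $a\lesssim(1-\lambda)\sigma^2$, and
\begin{equation}\label{eq:BE}
\frac Up=\begin{cases}
e^{-I}\big[R((1-\lambda)\sigma)+R(-\lambda\sigma)+O(\eps/\sigma)\big],&\lambda\le0,\\[2pt]
1+e^{-I}\big[R((1-\lambda)\sigma)-R(\lambda\sigma)+O(\eps/\sigma)\big],&\lambda>0.
\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
Since $m(1)<0$, equations~\eqref{eq:tilt} and~\eqref{eq:var} give
\[
I(\nu)\asymp\nu^2\sigma^2(\nu),\qquad m(\nu)\le m(\nu)-m(1)\lesssim(1-\nu)\sigma^2(\nu)\qquad\text{on }[-1/\eps,1].
\]
At $\nu=\lambda$, these are the two bounds claimed for regular schemes. At $\nu=-1/\eps$, they give $m(\nu)/\eps\lesssim I(\nu)$. If the scheme is not regular, then $a>m(\nu)$ there, so
\[
k=\frac{a-m(\nu)}{\eps}+\frac{m(\nu)}{\eps}\lesssim\frac{a-m(\nu)}{\eps}+I(\nu)=-\psi(\nu).
\]

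For~\eqref{eq:BE}, the Berry--Esseen theorem bounds the uniform distance between the distribution functions of $W$ and $\sigma N$ by a constant times $\sigma^{-3}\sum_j\E|X_j-m_j|^3\le2\eps/\sigma$. Hence $\E f(W)=\E f(\sigma N)+O(\eps/\sigma)$ for every $f$ of total variation at most $2$. Use~\eqref{eq:change} and apply this to $e^aP_\lo[W\ge0]$. Apply it also to $P_\hi[W\ge0]$ if $\lambda\le0$, and to $P_\hi[W<0]$ if $\lambda>0$. In each case $f$ is a one-sided exponential bounded by $1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:center}]
Since $U>p$ and $k$ is large, Lemma~\ref{lem:normal} and~\eqref{eq:chernoff} show that the scheme is regular.

Suppose that $\lambda\le0$. The first bracket in~\eqref{eq:BE} exceeds $1$, so $\frac12-R((1-\lambda)\sigma)\lesssim\eps/\sigma$. That is,
\[
\min\{1,(1-\lambda)\sigma\}\lesssim\eps/\sigma .
\]
If $(1-\lambda)\sigma\le1$, then $a\lesssim(1-\lambda)\sigma^2\lesssim\eps$. Otherwise $\sigma\lesssim\eps$. In that case~\eqref{eq:chernoff} gives $I\le\log2$, hence $|\lambda|\sigma\lesssim1$ and $a\lesssim\sigma^2+\sigma\lesssim\eps$. Both conclusions contradict $k\ge k_0$.

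Thus $0<\lambda<1$. By~\eqref{eq:tilt} and~\eqref{eq:var},
\begin{equation}\label{eq:a}
a=J-I=\sigma^2\big(\tfrac12-\lambda+O(\eps)\big).
\end{equation}
If $\lambda>1/2$, then~\eqref{eq:a} and $a>0$ give $\lambda-\frac12\lesssim\eps$ and $\sigma^2\gtrsim k$.

If $\lambda\le1/2$, then~\eqref{eq:BE} gives
\[
\frac{(1-2\lambda)\sigma}{(1+\sigma)^2}\lesssim R(\lambda\sigma)-R((1-\lambda)\sigma)\lesssim\frac\eps\sigma .
\]
With~\eqref{eq:a}, this yields $a\lesssim\eps(1+\sigma)^2$. Hence $\sigma^2\gtrsim k$, and then $1-2\lambda\lesssim\eps$. The same display gives $R(\lambda\sigma)\lesssim1/\sigma$, so $1+\lambda\sigma\gtrsim\sigma$ and $\lambda\gtrsim1$.

In both cases $I\asymp\lambda^2\sigma^2\asymp\sigma^2$. Finally, $R'$ is bounded, so~\eqref{eq:BE} gives $\phi\lesssim e^{-I}(\eps\sigma+\eps/\sigma)\lesssim\eps\sqrt Ie^{-I}$.
\end{proof}

\section{Missing lemmas and proofs -- The sharp exponent}\label{app:fourier}

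Let $\chi(\xi)=\E e^{i\xi W}=\prod_j\chi_j(\xi)$, where $\chi_j$ is the characteristic function of $X_j-m_j$. Since $X_j$ takes two values,
\begin{equation}\label{eq:chi}
|\chi_j(\xi)|=\Big(1-\frac{4\sigma_j^2\sin^2(\xi h_j/2)}{h_j^2}\Big)^{1/2}\le\exp\Big(-\frac{2\sigma_j^2\sin^2(\xi h_j/2)}{h_j^2}\Big).
\end{equation}

\begin{lemma}\label{lem:chi}
If all spans are at most $L$, then
\[
\int_{\mathbb R}\Big|\chi(\xi)\mathbf 1\{|\xi|\le\pi/L\}-e^{-\sigma^2\xi^2/2}\Big|\,d\xi\lesssim\frac L{\sigma^2}.
\]
\end{lemma}

\begin{proof}
Let $|\xi|\le\pi/L$, so that $\sigma_j|\xi|\le\pi/2$. By~\eqref{eq:chi} and $\sin y\ge2y/\pi$ on $[0,\pi/2]$, we have $|\chi_j(\xi)|\le e^{-\sigma_j^2\xi^2/5}$. Taylor's theorem gives
\[
|\chi_j(\xi)-e^{-\sigma_j^2\xi^2/2}|\lesssim L\sigma_j^2|\xi|^3+\sigma_j^4\xi^4\lesssim L\sigma_j^2|\xi|^3 .
\]
Replacing the factors one at a time yields $|\chi(\xi)-e^{-\sigma^2\xi^2/2}|\lesssim L\sigma^2|\xi|^3e^{-\sigma^2\xi^2/5}$, which integrates to $O(L/\sigma^2)$. The range $|\xi|>\pi/L$ contributes at most $(L/\pi)\int|\xi|e^{-\sigma^2\xi^2/2}d\xi\lesssim L/\sigma^2$.
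\end{proof}

We use the following result, which is restated in~\cite[Proposition~4.1]{CH25}. Our convention is $\widehat f(\xi)=\int f(x)e^{-i\xi x}dx$.

\begin{theorem}[Graham and Vaaler~\cite{GV81}]\label{thm:GV}
For every $\omega>0$ there are continuous integrable real functions $M_\omega^\pm$, with Fourier transforms supported in $[-2\pi,2\pi]$, such that $M_\omega^-(x)\le e^{-\omega x}\mathbf 1\{x\ge0\}\le M_\omega^+(x)$ for all $x$, and
\[
\int M_\omega^+=\frac1{1-e^{-\omega}},\qquad\int M_\omega^-=\frac1{e^\omega-1}.
\]
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:span}]
By Lemma~\ref{lem:center}, $\sigma^2\asymp k$, $\lambda\gtrsim1$ and $0\le1-2\lambda\lesssim\eps$. Put $\eta=k^{-1/4}$ and $h'=h+\eta\eps\le3\eps$, and define
\[
G(w)=M^+_{(1-\lambda)h'}(w/h')-M^-_{\lambda h'}(-w/h').
\]
Then $G\ge F_\lambda$ away from $0$, and also at $0$ by right-continuity. We have $\int G=S(\lambda,h')$, and $\widehat G$ is supported in $|\xi|\le2\pi/h'$. Since $\int(M_\omega^+-M_\omega^-)=1$,
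\[
|\widehat G|\le\|G\|_1\le\|F_\lambda\|_1+2h'\lesssim1 .
\]

\emph{High frequencies.} Let $\pi/(2\eps)\le|\xi|\le2\pi/h'$ and $h_j\le h$. Then $y=|\xi|h_j/(2\pi)$ satisfies $y\le h/h'\le1-\eta/3$. The inequality $\sin\pi y\ge\pi y(1-y)$ on $[0,1]$ gives
\[
\frac{\sin(|\xi|h_j/2)}{h_j}\ge\frac{|\xi|\eta}6\ge\frac{\eta}{4\eps}.
\]
By~\eqref{eq:chi} and the hypothesis on $h$, $|\chi(\xi)|\le\exp(-k^{1/4}/(8\eps^2))$. This range of frequencies has length $O(k^{1/4}/\eps)$, so the integral of $|\chi|$ over it is $O(\eps/k)$.

\emph{Comparison with a normal variable.} Combine this with Fourier inversion and Lemma~\ref{lem:chi} for $L=2\eps$. By~\eqref{eq:F},
\[
0<\E F_\lambda(W)\le\E G(W)=\E G(\sigma N)+O(\eps/\sigma^2).
\]
Because $G-F_\lambda\ge0$,
\begin{align*}
\sigma\sqrt{2\pi}\,\E G(\sigma N)
&\le\int(G-F_\lambda)+\int F_\lambda(w)e^{-w^2/2\sigma^2}dw\\
&=S(\lambda,h')+\int_0^\infty\big(e^{-\lambda w}-e^{-(1-\lambda)w}\big)\big(1-e^{-w^2/2\sigma^2}\big)dw\\
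&\le S(\lambda,h')+\frac{\lambda^{-3}-(1-\lambda)^{-3}}{\sigma^2}
=S(\lambda,h')+O(\eps/\sigma^2).
\end{align*}
Hence $S(\lambda,h')\ge-O(\eps/\sigma)$, and~\eqref{eq:dS} gives $\lambda\ge\lambda^*(h')-O(\eps k^{-1/2})$. The lemma follows because $\lambda^*$ is Lipschitz.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scheme}]
All active teachers have span $h=u+\eps\in(\eps,2\eps]$. Since $(n-d)u-d\eps=a$, the variable $W=Z-a$ takes values in $h\mathbb Z$. Since $n-d=\lceil k\rceil+d\ge n/2$, we have $0\le\eps-u\le2\eps/n$, and so $\theta=1-O(1/n)$ by~\eqref{eq:theta}. It follows that $\sigma^2(\nu)\asymp n\eps^2\asymp k$ on $[0,1]$.

\emph{The centering tilt.} Write $\lambda^*=\lambda^*(h)$ and $x^*=2q(1-q)$. By~\eqref{eq:harm}, a report is negative with probability $\theta x^*$ under $Q_{\lambda^*}$. Therefore
\[
m(\lambda^*)=n(u-h\theta x^*)=n\eps\gamma^2+O(\eps)=a+\eps\big(k^{3/4}+O(1)\big).
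\]
By~\eqref{eq:lstar}, $\lambda^*\gtrsim1$ and $\frac12-\lambda^*\gtrsim\eps$. Since $-m'\asymp k$ on $[0,1]$, the centering tilt exists and satisfies
\[
\lambda^*<\lambda<\tfrac12,\qquad\lambda-\lambda^*\asymp\eps k^{-1/4}.
\]

\emph{The entropy.} Joint convexity of $D$ gives $I(\lambda^*)=nD(\theta x^*\|\theta(1-q))\le nc(q)\gamma^2$. By~\eqref{eq:tilt},
\[
I=I(\lambda^*)+O(\eps k^{3/4})\le c(q)k+O(k^{3/4}).
\]

\emph{The balance.} Fourier inversion on $h\mathbb Z$ and Lemma~\ref{lem:chi} with $L=h$ give, uniformly in $w\in h\mathbb Z$,
\[
Q_\lambda[W=w]=h\Big(\frac{e^{-w^2/2\sigma^2}}{\sigma\sqrt{2\pi}}+O(\eps/\sigma^2)\Big).
\]
We have $h\sum_{w\in h\mathbb Z}|F_\lambda(w)|\lesssim1$. Also $F_\lambda(w)+F_\lambda(-w)\le0$ for $w>0$, because $\lambda<1/2$. Hence
\[
\sigma\sqrt{2\pi}\,\E F_\lambda(W)=h\sum_{w\in h\mathbb Z}F_\lambda(w)e^{-w^2/2\sigma^2}+O(\eps/\sigma)\ge S(\lambda,h)-O(\eps k^{-1/2}).
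\]
By~\eqref{eq:dS}, $S(\lambda,h)\gtrsim\eps k^{-1/4}$. Now~\eqref{eq:F} gives $\phi\gtrsim\eps k^{-3/4}e^{-I}$, which proves the theorem.
\end{proof}

\section{Missing proofs -- Finite faculties}\label{app:finite}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
\emph{Upper bound.} Fix $n$ and a separate scheme. A subscript $r$ marks the quantities of the revealing scheme with $n$ teachers. Under the high type, $e^{-Z}$ is the conditional expectation of $e^{-Z_r}$ given the reports. Jensen's inequality gives
\begin{equation}\label{eq:dp}
\psi\le\psi_r\ \text{ on }(-\infty,0],\qquad\psi\ge\psi_r\ \text{ on }[0,1].
\end{equation}
If either scheme is not regular, then Lemma~\ref{lem:normal},~\eqref{eq:chernoff} and~\eqref{eq:dp} give $U\lesssim p/k$. So assume that both are regular.

For a regular scheme, define the signed root $\rho=-\operatorname{sgn}(\lambda)\sqrt{2I}$. By convexity of $\psi$ and $\psi(0)=0$,
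\[
\min_{\nu\le0}\psi(\nu)=-\tfrac12\max\{\rho,0\}^2,\qquad\min_{0\le\nu\le1}\psi(\nu)=-\tfrac12\min\{\rho,0\}^2 .
\]
Thus~\eqref{eq:dp} implies $\rho\ge\rho_r$.

We next show that the utility is nearly a function of $\rho$. By~\eqref{eq:tilt} and~\eqref{eq:var},
\[
\sqrt{2I}=|\lambda|\sigma e^{O(\eps|\lambda|)},\qquad\sqrt{2J}=(1-\lambda)\sigma e^{O(\eps(1-\lambda))}.
\]
For $0\le b\lesssim1/\eps$, the bound on $R'$ gives
\[
\big|R(b\sigma e^{O(\eps b)})-R(b\sigma)\big|\lesssim\frac{\eps b^2\sigma}{(1+b\sigma)^2}\le\frac\eps\sigma .
\]
We may therefore replace the arguments of $R$ in~\eqref{eq:BE} by $\sqrt{2J}$ and $\sqrt{2I}$. Since $J=I+a$, both cases become
\[
U/p=\Upsilon(\rho)+O(\eps e^{-I}/\sigma),\qquad\Upsilon(\rho)=\bar\Phi(\rho)+e^a\bar\Phi\big(\sqrt{\rho^2+2a}\big).
\]

By Lemma~\ref{lem:normal}, $a\lesssim\sigma^2+\sigma\sqrt I$, so $\min\{a,\sqrt a\}\lesssim\sigma(1+\sqrt I)$. The error term is thus at most a constant times
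\[
\frac{\eps}{\min\{a,\sqrt a\}}\asymp\frac1k+\sqrt{\frac\gamma k}.
\]
The same estimate applies to the revealing scheme. Finally,
\[
\Upsilon'(\rho)=-\frac{e^{-\rho^2/2}}{\sqrt{2\pi}}\Big(1+\frac{\rho}{\sqrt{\rho^2+2a}}\Big)<0 .
\]
So $\Upsilon(\rho)\le\Upsilon(\rho_r)$, and the upper bound follows.

\emph{Lower bound.} Let $n_0=\lceil\min\{k^2,k/\gamma\}\rceil$, which exceeds $k+1$ by Assumption~\ref{as:weak}. Choose $n\in\{n_0,n_0+1\}$ so that $\lfloor n-k\rfloor$ is odd, and write it as $2d+1$. The revealing school places exactly the students with at most $d$ low grades.

Let every teacher inflate with $u=\eps(k+d)/(n-d)$. The university then accepts exactly the students with at most $d$ negative reports, which includes everyone accepted before. Since $n-d\ge k+d+1$, we have $\eps-u\ge\eps/n$, and so $1-\theta\gtrsim1/n$ by~\eqref{eq:theta}.

By the choice of $n$,
\[
d+1-(1-q)n=\tfrac12(\gamma n-k)+O(1)=O(\sqrt n).
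\]
Hence $d+1\asymp n$, and by Stirling's formula a high type has exactly $d+1$ low grades with probability $\gtrsim n^{-1/2}$. Such a student was rejected before and is now accepted with probability $1-\theta^{d+1}\gtrsim1$. Therefore
\[
\frac{\Usep(n)-U_r(n)}p\gtrsim\frac1{\sqrt n}\asymp\frac1k+\sqrt{\frac\gamma k}.\qedhere
\]
\end{proof}

\end{document}
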